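# A PÓLYA CERTIFICATE OF BOUNDED DEGREE FOR THE LOWER BOUNDS OF A CUBIC ON A POLYHEDRON

Claude

*Autonomous unpublished manuscript*

This note concerns the program

$$(1)\qquad \begin{cases} V\triangleq \inf\limits_x:\ f(x)\\ \text{s/t: } g_i(x)\ge 0,\quad i=1,\dots,m\end{cases}$$

where $f$ is a real polynomial of degree at most three on $\mathbb R^n$ and the $g_i$ are affine. The feasible set may be unbounded and may contain lines. We suppose that all $g_i$ are positive at some point. Any feasible program takes this form after passing to the affine hull of its feasible set and discarding the constraints that vanish there.

Write $g^\alpha=\prod_i g_i^{\alpha_i}$. For a real number $v$, form the system

$$(2,k)\qquad \begin{cases}\Big(\sum\limits_{|\alpha|\le k}\sigma_\alpha g^\alpha\Big)(f-v)=\sum\limits_{|\alpha|<k}g^\alpha q_\alpha\\[2mm] \sigma_\alpha\ge0,\qquad \sum\sigma_\alpha=1\\[1mm] \text{each } q_\alpha \text{ is a sum of squares of polynomials of degree at most } 2.\end{cases}$$

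A solution proves $v\le V$, because the multiplier of $f-v$ is positive on the interior of the feasible set. We prove the converse **for a $k$ that depends only on $m+n$**. The value $v=V$ is included, and nothing is assumed about the coefficients or the minimizers. It follows that one semidefinite system, of size fixed by $m$ and $n$, determines whether $V$ is finite.

The corresponding statement in degree four is false. Our $k$ is computable and must grow with $m$, but we obtain no explicit upper bound for it.

For quadratic $f$, Eaves [8] answered a question of Gale by determining $V$ from finitely many linear programs. For cubic $f$, unboundedness is witnessed by a ray [3]. The system (2,k) supplies the witness for the other alternative, as Farkas' lemma does in degree one.

The theorems of Pólya [17] and Handelman [11] give similar identities for strictly positive polynomials, in degrees that depend on the coefficients. Parrilo [16] combined Pólya's multiplier $(\sum x_i)^k$ with squares to certify copositive matrices. With that multiplier, every copositive matrix of order five is certified for some $k$ [18], but some of order six never are [14]. No prescribed multiplier serves all matrices of order five [4].

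The closest earlier result we know is [7], which shows in effect that a linear multiplier depending on the matrix suffices in order five. The general Positivstellensatz has degree bounds independent of the coefficients [15]. However, it uses squares of high degree on both sides, and its multiplier can vanish inside the polyhedron.

We borrow the ring of bounded quotients of polynomials with nonnegative coefficients from Handelman [10], and the method of pure states from [5, 9]. Obtaining uniform bounds from non-Archimedean fields goes back to A. Robinson. The properties special to degree three are Lemmas 1 and 5. The first is a quantitative relative of the convexity of the set of local minima of a cubic [1].

Through Lemma 8, the polyhedron is the orthant and $f$ is a cubic form in $n$ variables, with symmetric trilinear form $f[x,y,z]$. For positive vectors put
$$\rho(y,d)\triangleq\max_i\max(y_i/d_i,\ d_i/y_i).$$

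**Lemma 1:** There is an integer $N\ge5$, depending only on $n$, with the following property. If $f$ is positive on the open orthant and $d>0$, then some linear form $\ell$ satisfies
$$\ell(d)^2=f(d),\qquad \ell(y)^2\le(2\rho(y,d))^Nf(y)\quad\text{for all } y>0 .$$

**Proof:** Scale the variables so that $d=e=(1,\dots,1)$. Below, $C$ denotes constants depending only on $n$, and $|\cdot|$ is the Euclidean norm. For $r\ge2$ let $z_r$ minimize $f$ on $B_r=[1/r,r]^n$. Put $s_r=f(z_r)$ and
$$\|x\|_r^2\triangleq3f[z_r,x,x]+2r^2s_r|x|^2 .$$

For $|x|=1/r$, the cubic $f(z_r+\lambda x)=s_r+a_1\lambda+a_2\lambda^2+a_3\lambda^3$ is nonnegative on $[-1,1]$. Thus $|a_1\lambda+a_3\lambda^3|\le s_r+a_2\lambda^2$ there, which gives $a_2\ge-s_r$ and $|a_3|\le C(s_r+|a_2|)$. Since $\|x\|_r^2=a_2+2s_r$, homogeneity yields, for all $x$,

$$(3)\qquad s_r|x|^2\le\|x\|_r^2,\qquad |f(x)|\le r^C|x|\,\|x\|_r^2 .$$

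In particular $\|\cdot\|_r$ is a norm.

For $y\in B_r$ and $\lambda=r^{-2}$, expand $f(y-\lambda z_r)+\lambda f(z_r-\lambda y)\ge0$. This gives $3\lambda(1-\lambda^2)f[z_r,y,y]\le f(y)+\lambda s_r$, so

$$(4)\qquad \|y\|_r^2\le r^Cf(y)\quad\text{for } y\in B_r .$$

Next let $r\le u$ and $w\ne0$. Apply (3), with radius $u$, to $w+\lambda z_r$ for $|\lambda|\le\|w\|_u/\|z_r\|_u$. Bounding the coefficient of $\lambda$ gives
$$|f[z_r,w,w]|\le u^C\big(|w|\,\|w\|_u\|z_r\|_u+\|w\|_u^2\big).$$
By (4), $\|z_r\|_u^2\le u^Cs_r$, so the right side is at most $s_r|w|^2+u^C\|w\|_u^2$. Therefore

$$(5)\qquad \|w\|_r\le r^C\sqrt{s_r}\,|w|+u^C\|w\|_u .$$

We claim that if $e=w_1+\dots+w_p$ with $p\le n$, and $2\le r_1\le\dots\le r_p$, then
$$\sqrt{f(e)}\le\sum_j r_j^C\|w_j\|_{r_j}.$$
For $p=1$ this is (3). For $p>1$ it suffices to find $j<p$ with
$$\|w_p\|_{r_j}\le r_j^C\|w_j\|_{r_j}+r_p^C\|w_p\|_{r_p},$$
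for then we merge $w_p$ into $w_j$ and use induction. If some $j<p$ has $|w_j|\ge|w_p|/(4n^{3/2})$, use (5) and (3). Otherwise $|w_p-e|\le1/3$, so $w_p\in B_2$. Then (4) and (3) give $\|w_p\|_{r_1}^2\le r_1^Cf(w_p)\le r_p^C\|w_p\|_{r_p}^2$. The claim follows.

Put $\omega(y)=((2\rho(y,e))^Nf(y))^{1/2}$. Let $\nu(x)$ be the infimum of $\sum|a_j|\omega(y_j)$ over all finite representations $x=\sum a_jy_j$ with $y_j>0$. This is a seminorm. Passing to a basic solution shows that $n$ summands suffice. For $N$ large, the claim and (4) give $\nu(e)\ge\sqrt{f(e)}$. The Hahn–Banach theorem now supplies $\ell$ with $\ell(e)=\sqrt{f(e)}$ and $|\ell|\le\nu$. ⊠

To remove the dependence on the coefficients, we allow them to be infinite or infinitesimal. For a divisible ordered abelian group $\Gamma$, the Hahn field $\mathbb R((t^\Gamma))$ consists of the series $\sum a_\gamma t^\gamma$ with real coefficients and well ordered support. It is real closed, and every real closed field embeds in such a field [13]. We use Tarski's theorem freely: over real closed fields, quantifiers can be eliminated, first order statements transfer between a field and its extensions, and sentences without parameters are decidable.

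Write $a\lesssim b$ if $|a|\le M|b|$ for some integer $M$, and $a\asymp b$ if also $b\lesssim a$. Write $a\ll b$ if $a/b$ is infinitesimal. Vectors are compared by coordinates. For $a\lesssim1$, $\operatorname{st}a$ is the real number infinitely close to $a$.

Fix $R=\mathbb R((t^\Gamma))$ and a cubic form $f$ over $R$ such that, for some $\varepsilon>0$ in $R$,

$$(6)\qquad f(x)\ge\varepsilon\Big(\sum x_i\Big)^3\quad\text{for } x\ge0 .$$

A *term* is a function $cx^\alpha$ with $c>0$ in $R$ and $\alpha\in\mathbb Z^n$. Let $S$ be the set of quotients of nonempty finite sums of terms. Let $\mathcal T_1$ consist of the finite sums of functions $s\ell^2$, and $\mathcal T_2$ of the finite sums of functions $s\ell^2\ell'^2$. Here $s\in S$ and $\ell,\ell'$ are linear forms over $R$. Then $S\subset\mathcal T_1\subset\mathcal T_2$. Our aim is to prove $f\in\mathcal T_2$.

Let $A_+$ consist of $0$ and those $s\in S$ for which $M-s\in S$ for some integer $M$. It is closed under sums and products, and it contains $1/(1+s)$ and $s/(1+s)$ for all $s\in S$. Put $A=A_+-A_+$.

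A *character* is an $\mathbb R$-algebra homomorphism $\chi:A\to\mathbb R$ that is nonnegative on $A_+$. The characters form a compact space under pointwise convergence. For an $A$-module $\mathcal M$ of rational functions, put
$$\mathcal M_\chi\triangleq\{F:\ bF\in\mathcal M\text{ for some } b\in A_+\text{ with }\chi(b)>0\}.$$
Then $\chi$ extends to the ring $A_\chi$, and $\mathcal M_\chi$ is an $A_\chi$-module. The next lemma is the standard pure state argument [5, 9, 10].

**Lemma 2:** Let $\mathcal M$ be an $A$-module of rational functions.

a) Let $K\subset\mathcal M$ be a convex cone with $A_+K\subset K$. Let $u\in K$ be such that each $F\in\mathcal M$ has $Mu\pm F\in K$ for some integer $M$. If $F_0\in\mathcal M\setminus K$, there are a character $\chi$ and an $\mathbb R$-linear $\varphi:\mathcal M\to\mathbb R$ with
$$\varphi(K)\ge0,\qquad\varphi(u)=1,\qquad\varphi(F_0)\le0,\qquad\varphi(aF)=\chi(a)\varphi(F)\quad(a\in A,\ F\in\mathcal M).$$

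b) Let $F$ be a rational function. If for every $\chi$ there is $a\in A_\chi$ with $\chi(a)\ne0$ and $aF\in\mathcal M_\chi$, then $F\in\mathcal M$.

**Proof:** a) The functionals with the first two properties form a compact convex set. By separation one of them has the third property, and by the Krein–Milman theorem an extreme one does. Suppose $a$ and $1-a$ lie in $A_+$. Then this $\varphi$ is the sum of $\varphi(a\,\cdot)$ and $\varphi((1-a)\,\cdot)$, both nonnegative on $K$. Extremality gives $\varphi(a\,\cdot)=\varphi(au)\varphi$. Such elements $a$ span $A$, so we may take $\chi(a)=\varphi(au)$.

b) Clear denominators and use compactness. This gives $a=\sum a_i^2\in A$ with $aF\in\mathcal M$, and a real $\delta>0$ with $\chi(a)>\delta$ for all $\chi$. Part a), applied to $A$, $A_+$ and $1$, shows $a-\delta\in A_+$. Hence $1/a\in A_+$. ⊠

**Lemma 3:** For each character $\chi$ there are a Hahn field $R'=\mathbb R((t^{\Gamma'}))$ with $\Gamma'\supset\Gamma$ and a point $d$ with the following properties. Its coordinates are $d_i=r_it^{\gamma_i}$, with $r_i>0$ real.

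a) If $s\in S$ and $s(d)\lesssim1$, then $s\in A_\chi$ and $\chi(s)=\operatorname{st}s(d)$.

b) Let $W$ be a set of positive vectors that is defined semialgebraically over $R$ and contains $d$. There is $b\in A_+$ with $\chi(b)>0$ such that every $y>0$ has a point $p\in W$ with $\rho(y,p)\le1/b(y)$. This holds over every real closed field containing $R$.

**Proof:** a) Let $S_\chi$ consist of the quotients $a/b$ of nonzero members of $A_+$ with $\chi(b)>0$. Its invertible members are those on which $\chi$ is positive. For each $s\in S$ it contains $s$ or $1/s$, since $1/(1+s)+s/(1+s)=1$.

Let $U$ be the group of terms invertible in $S_\chi$. The terms modulo $U$ form a totally ordered group, whose nonnegative elements are the classes in $S_\chi$. A constant $c>0$ lies in $S_\chi$ exactly when $c\lesssim1$, and then $\chi(c)=\operatorname{st}c$. So this group contains $\Gamma$. Let $\Gamma'$ be its divisible hull, and let $\gamma_i$ be the class of $x_i$. For every term $\mu$, the leading exponent of $\mu(d)$ is the class of $\mu$.

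First take all $r_i=1$. The map $\mu\mapsto\chi(\mu)/\operatorname{st}\mu(d)$ is a homomorphism from $U$ to the positive reals, and it depends only on the exponent vector of $\mu$. Extend it to $\mathbb Z^n$, and take as the $r_i$ its values at the unit vectors. Now a) holds for terms. For general $s$, divide the numerator and denominator by the term of the denominator that is largest at $d$.

b) Consider a polynomial in a quantifier free description of $W$. Whenever two of its exponents satisfy $d^{\alpha-\alpha'}\in R$, impose the equation $x^{\alpha-\alpha'}=d^{\alpha-\alpha'}$ and combine the two monomials. The nonzero monomials that remain have distinct leading exponents at $d$. If there are any, require the one largest at $d$ to exceed each of the others, in absolute value, by a factor of at least their number. These conditions fix the sign of the polynomial.

Doing this for each polynomial gives finitely many inequalities $\mu_i(x)\le1$, with terms $\mu_i$, that hold at $d$ and imply $x\in W$. They are linear in $\log x$. By Hoffman's error bound [12], every $y>0$ has a solution $p$ with
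$$\rho(y,p)\le\Big(1+\sum\mu_i(y)\Big)^M,$$
where the integer $M$ depends only on the exponents. In this multiplicative form the bound is first order, so it holds in all real closed fields. Take $b=(1+\sum\mu_i)^{-M}$. ⊠

For Lemmas 4 through 7, fix $\chi$ and its point $d$. The linear forms in the next lemma have coefficients in $R$, although $d$ may lie outside $R^n$.

**Lemma 4:** After renumbering the variables, there are linear forms $\ell_j=x_j+\sum_{i>j}\ell_{ji}x_i$ over $R$ with $|\ell_{ji}|d_i\le d_j$, and positive $H_j\in R'$, for $j=1,\dots,n$, such that $\xi_j\triangleq\ell_j/d_j$ satisfies

$$(7)\qquad H_j\xi_j(y)^2\le\rho(y,d)^Nf(y)\quad\text{for all } y>0,$$

$$(8)\qquad f(y)\lesssim\sum_jH_j\xi_j(y)^2\quad\text{when }\rho(y,d)\lesssim1 .$$

**Proof:** For a linear form over $R'$ put
$$\|\ell\|^2=\sup_{y>0}\ \frac{\ell(y)^2}{\rho(y,d)^Nf(y)} .$$
The quotient is semialgebraic, and it is bounded by (6) because $N\ge5$. So this defines a norm with values in $R'$. Call a family *orthogonal* over a field if $\|\sum a_j\ell_j\|\asymp\max_j\|a_j\ell_j\|$ for all coefficients in that field.

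There is a basis over $R$ that is orthogonal over $R$, by the usual argument for maximal valued fields [2]. Given an orthogonal family with span $L$ and a form $\ell\notin L$, consider the sets
$$\{\ell''\in L:\ \|\ell-\ell''\|\lesssim\|\ell-\ell'\|\},\qquad\ell'\in L .$$
They form a chain. By orthogonality, each is described by prescribing an initial part of the Hahn series of every coordinate. These prescriptions are compatible, so the chain has a common point $\ell'$. Adjoining $\ell-\ell'$ preserves orthogonality.

This basis is also orthogonal over $R'$. Each homomorphism $\theta$ from $\Gamma'/\Gamma$ to the positive reals defines an automorphism of $R'$ by $t^\gamma\mapsto\theta(\gamma)t^\gamma$. It fixes $R$ and changes every element by a bounded factor. Hence $\|\theta\ell\|\asymp\|\ell\|$.

To test orthogonality for $\ell=\sum a_j\ell_j$, we may replace each $a_j$ by its leading monomial. Group the summands by their exponents modulo $\Gamma$. The homomorphisms $\theta$ separate these classes, so by linear independence of group characters each group is a real linear combination of forms $\theta\ell$. Its norm is therefore $\lesssim\|\ell\|$. Within each group, orthogonality over $R$ applies.

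Now choose the coefficient $\ell_{ji}$ that maximizes $|\ell_{ji}|d_i/\|\ell_j\|$. Scale it to one and eliminate $x_i$ from the other forms. Each subtracted multiple has norm at most that of the form it is subtracted from, so orthogonality persists. Repeating with the remaining forms gives the triangular shape.

Put $H_j=d_j^2/\|\ell_j\|^2$. Then (7) holds by definition. If $\rho(y,d)\lesssim1$, Lemma 1 over $R'$ gives a form $\ell=\sum a_j\ell_j$ with $\ell(y)^2=f(y)$ and $\|\ell\|\lesssim1$. Orthogonality gives $\|a_j\ell_j\|\lesssim1$, and (8) follows. ⊠

Let $e_1,\dots,e_n\in R^n$ be the basis dual to the $\ell_j$. The triangular shape gives $d_je_j\lesssim d$. Among the indices with $\xi_j(d)\asymp1$, one of which is $n$, let $o$ have the largest $H_j$. Define
$$J=\{j:\ H_o\ll H_j\},\qquad I=J\cup\{o\},\qquad Z=\{x:\ \ell_j(x)=0\text{ for } j\in J\}.$$
For $j\in J$ we have $\xi_j(d)\ll1$. So the point $d^*=d-\sum_{j\in J}\ell_j(d)e_j$ of $Z$ has $\operatorname{st}(d_i^*/d_i)=1$ for all $i$.

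Put $\hat H_j=H_j$ for $j\in J$, and $\hat H_j=H_o$ otherwise. By (8), $f(y)\lesssim\hat H_j$ when $y\in Z+R'e_j$ and $\rho(y,d)\lesssim1$. Third differences at $d^*$, with a small real step, give

$$(9)\qquad f[x,x',x'']\lesssim\hat H_j\quad\text{if } x,x',x''\in Z+R'e_j\text{ are all }\lesssim d .$$

For a small real $\delta>0$, (7) gives $H_o\lesssim f(d^*)$, and $H_j\lesssim f(d^*+\delta d_je_j)$ for $j\in J$. Expand these values in the basis $d_ie_i$ and compare with (9). For each $j\in I$ we find a term $\mu_j=|f[e_a,e_b,e_c]|x_ax_bx_c$ with $\mu_j(d)\asymp H_j$. Set $\mu_j=\mu_o$ for the other indices, and define
$$h_j=\mu_j(d)/d_j^2,\qquad \zeta_j=\ell_j/x_j\in A_\chi,$$
$$L_a=\Big\{\sum c_j\ell_j:\ c_j\in R,\ \ c_j^2d_a\lesssim h_j\text{ for all } j\Big\}\qquad(a=1,\dots,n).$$
Each $L_a$ is a real vector space, and $\chi(\zeta_o)\ne0$.

**Lemma 5:** The form $f$ is the sum of $a_0\mu_o$ and finitely many products $\ell_a\ell\ell'$ with $\ell,\ell'\in L_a$. Here $a_0$ is a signed sum of terms, each $\lesssim1$ at $d$.

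**Proof:** The nonnegative vectors in $Z$ form a cone with finitely many generators over $R$. Expressing $d^*$ through them gives, for each $i$, a nonnegative $z^{(i)}\in Z\cap R^n$ with $z_i^{(i)}=1$ and $d_iz^{(i)}\lesssim d$. Put $z_j=\sum_i|(e_j)_i|z^{(i)}$. Then
$$z_j\in Z\cap R^n,\qquad z_j\pm e_j\ge0,\qquad d_jz_j\lesssim d .$$

Expand $f$ in the $\ell_j$ and consider one monomial. To simplify notation call its indices $1,2,3$; the argument allows them to coincide. Put
$$\beta=|f[e_1,e_2,e_3]|,\qquad\beta_0=|f[z_1,z_2,z_3]|,$$
$$\beta_{ap}=\varepsilon+|f[z_a,e_p,e_p]|+|f[z_a,z_p,z_p]|\qquad(a,p=1,2,3).$$
By (9), and by (6) at $d^*$, we have $\beta_0d_1d_2d_3\lesssim\mu_o(d)$ and $\beta_{ap}d_a\lesssim h_p$. If $\beta\le2\beta_0$, the monomial can be included in $a_0\mu_o$. So suppose $\beta>2\beta_0$.

For $\lambda>0$ and signs $s_p=\pm1$, the value $f(\sum_p\lambda_p(z_p+s_pe_p))$ is nonnegative. Its average over the signs therefore bounds the absolute value of its average against $s_1s_2s_3$. This yields
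$$(\beta-\beta_0)\lambda_1\lambda_2\lambda_3\le\sum_{a,p}\beta_{ap}\lambda_a\lambda_p^2 .$$
Choose a positive $\lambda\in R^3$ with $\lambda_p^2\sum_a\beta_{ap}\lambda_a=1$ for each $p$. Over the reals such a $\lambda$ exists because $\lambda_p\mapsto(\sum_a\beta_{ap}\lambda_a)^{-1/2}$ is a contraction for the maximum norm of $\log\lambda$. Existence transfers to $R$. It follows that $\beta\lambda_1\lambda_2\lambda_3\le6$.

Let $a$ minimize $d_a/\lambda_a$, and let $p,p'$ be the other two positions. Then
$$h_p\gtrsim\sum_b\beta_{bp}d_b\ge\frac{d_a}{\lambda_a\lambda_p^2}\ge\frac{\beta d_a\lambda_{p'}}{6\lambda_p},$$
and likewise with $p$ and $p'$ exchanged. So $(\beta\lambda_{p'}/\lambda_p)^{1/2}\ell_p$ and $(\beta\lambda_p/\lambda_{p'})^{1/2}\ell_{p'}$ lie in $L_a$. Up to sign, their product with $\ell_a$ is the monomial. ⊠

Define
$$w=\mu_o+\sum_{j\in J}\mu_j\zeta_j^2,\qquad E=\{F:\ Mw\pm F\in\mathcal T_1\text{ for some positive integer } M\}.$$
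Since $S\mathcal T_1\subset\mathcal T_1$, the set $E$ is an $A$-module.

Let $\chi'$ be any character for which all $\zeta_j$ lie in $A_{\chi'}$. For $s\in S$ and $\ell=\sum c_j\ell_j$,

$$(10)\qquad sc_j^2x_j^2/\mu_j\in A_{\chi'}\text{ for all } j\quad\Longrightarrow\quad s\ell^2\in E_{\chi'} .$$

Indeed every $\mu_j\zeta_j^2$ lies in $E_{\chi'}$. Hence so does $F=ns\sum c_j^2\ell_j^2$, and $F\pm s\ell^2\in\mathcal T_1$.

**Lemma 6:** We have $f\in E_\chi$. Suppose $\psi:E_\chi\to\mathbb R$ is linear, is nonnegative on $\mathcal T_1\cap E_\chi$, and satisfies $\psi(aF)=\chi(a)\psi(F)$ for $a\in A_\chi$. If $\psi(w)>0$, then $\psi(f)>0$.

**Proof:** By (10) and polarization, $x_a\ell\ell'\in E_\chi$ for $\ell,\ell'\in L_a$. As $\ell_a=\zeta_ax_a$, Lemma 5 gives $f\in E_\chi$.

Put $H=\mu_o(d)$. For $\tau\in\mathbb R^I$ with $\tau_o=1$, let
$$y_\tau=d^*+\sum_{j\in J}\tau_j(H/h_j)^{1/2}e_j .$$
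The ratios of its coordinates to those of $d$ have standard part one. For $\ell\in L_a$, the function
$$\bar\ell(\tau)=\operatorname{st}\big((d_a/H)^{1/2}\ell(y_\tau)\big)$$
extends to a linear form on $\mathbb R^I$. A summand $c_j\ell_j$ contributes a multiple of $\tau_j$ if $j\in J$, and a multiple of $\tau_o$ otherwise. Thus the forms $\bar\ell$, for $\ell\in L_a$, are exactly the linear forms in some subset $I_a$ of the coordinates.

By Lemma 5, $\operatorname{st}(f(y_\tau)/H)$ is the value of the quadratic form
$$\bar f(\tau)=\chi(a_0)\tau_o^2+\sum\chi(\zeta_a)\bar\ell(\tau)\bar\ell'(\tau).$$
By (7) for $j\in I$, there is a real $c>0$ with $\bar f(\tau)\ge c|\tau|^2$ when $\tau_o=1$. Homogeneity and continuity extend this to all $\tau$.

We represent $\psi(f)$ as an average of $\bar f$. Put $\nu_o=\psi(\mu_o)$, and $\nu_j=\psi(\mu_j\zeta_j^2)$ for $j\in J$. On $L_a$ the bilinear form $\psi(x_a\ell\ell')$ is positive semidefinite. Lemma 3a) evaluates it in two cases.

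- If $\ell=c_j\ell_j$ with $j\in J$, and $\bar\ell=\theta\tau_j$, then $\psi(x_a\ell^2)=\theta^2\nu_j$.
- If $\ell$ involves only indices outside $J$, and $\bar\ell=\theta\tau_o$, then $x_a\ell^2/\mu_o\in A_\chi$ and $\psi(x_a\ell^2)=\theta^2\nu_o$.

So a form with $\bar\ell=0$ is a sum of null vectors. The bilinear form therefore depends only on $\bar\ell$ and $\bar\ell'$. It prescribes a covariance matrix for $(\tau_j)_{j\in I_a}$, with variances $\nu_j$.

If $d_a/d_{a'}\in R$, multiplication by $(d_a/d_{a'})^{1/2}$ identifies $L_a$ with $L_{a'}$, and the two prescriptions coincide. If $I_a$ and $I_{a'}$ share an index $j\in J$, then $c_1^2d_a\asymp h_j\asymp c_2^2d_{a'}$ for some $c_1,c_2\in R$, which forces $d_a/d_{a'}\in R$. Hence distinct prescriptions overlap at most in the coordinate $o$, where they agree.

They are all realized by one centered Gaussian vector $\tau$ with variances $\nu_j$: make the distinct blocks conditionally independent given $\tau_o$. Then
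$$\psi(f)=\mathbb E\,\bar f(\tau)\ge c\sum_{j\in I}\nu_j=c\,\psi(w).\qquad\boxtimes$$

Let $\mathcal U$ be the set of functions $s\ell^2$, with $s\in S$ and $\ell$ linear over $R$, that are at most $f$ on the whole open orthant. This set does not depend on $\chi$. It links the constructions made at different characters.

**Lemma 7:** There are a finite set $\mathcal U^\chi\subset\mathcal U$ and a neighborhood of $\chi$ in which every character $\chi'$ satisfies the following.

a) $\zeta_o\in A_{\chi'}$ and $\chi'(\zeta_o)\ne0$.

b) $\zeta_o^2w$ is a combination of members of $\mathcal U^\chi$ with coefficients in $A_{\chi'}$.

c) $\mathcal U\subset E_{\chi'}$.

**Proof:** For a large integer $M$ and a small rational $\delta>0$, the point $p=d$ has three properties.

(i) $|\ell_{ji}|p_i\le p_j$ for all $i>j$.

(ii) $\mu_j(p)\ell_j(y)^2\le Mp_j^2\rho(y,p)^Nf(y)$ for all $y>0$ and $j\in I$.

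(iii) For each $j$ there are $y,y'>0$ with $y'-y=\delta p_je_j$, with $\rho(y,p),\rho(y',p)\le2$, and with $f(y),f(y')\le M\mu_j(p)$.

Here (ii) comes from (7), and in (iii) one takes $y=d^*$. Let $W$ be the set of positive $p$ with these properties, and take $b$ from Lemma 3b).

Given $y>0$, apply (ii) at a point $p\in W$ with $\rho(y,p)\le1/b(y)$. A term changes between $p$ and $y$ by at most a fixed power of $\rho(y,p)$. So, for a large integer $M'$, the functions $b^{M'}\mu_j\zeta_j^2/M$ with $j\in I$ lie in $\mathcal U$. Let them form $\mathcal U^\chi$.

Write $\zeta_o=a/b_1$ with $a\in A$, $b_1\in A_+$ and $\chi(b_1)>0$. Take the neighborhood $\{\chi':\chi'(abb_1)\ne0\}$. Then a) and b) hold.

Let $d'$ be the point of such a $\chi'$. Since $b(d')\asymp1$, some $p\in W$ has $\rho(d',p)\lesssim1$. By (i), all $\zeta_j$ lie in $A_{\chi'}$. Let $s\ell^2\in\mathcal U$ with $\ell=\sum c_j\ell_j$. Evaluating $s\ell^2\le f$ at the two points in (iii) gives $s(d')c_j^2d_j'^2\lesssim\mu_j(d')$. Now Lemma 3a) and (10) give c). ⊠

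**Lemma 8:** $f\in\mathcal T_2$.

**Proof:** Cover the space of characters by finitely many neighborhoods from Lemma 7. Let $u$ be the sum of the members of the corresponding sets $\mathcal U^\chi$. These members lie in the $A$-module
$$\mathcal M=\{F:\ Mu\pm F\in\mathcal T_2\text{ for some positive integer } M\}.$$
Because $\zeta_o^2\mathcal T_1\subset\mathcal T_2$, the data $\zeta_o,w,E$ of any character satisfy, for every $\chi'$,

$$(11)\qquad \zeta_o^2w\in\mathcal M_{\chi'}\quad\Longrightarrow\quad\zeta_o^2E_{\chi'}\subset\mathcal M_{\chi'} .$$

Each $\chi'$ lies in one of the chosen neighborhoods. Using the data of that neighborhood, Lemma 7 and (11) give $\zeta_o^2\,\mathcal U\subset\mathcal M_{\chi'}$. Thus $\mathcal U\subset\mathcal M$ by Lemma 2b).

Now use, at an arbitrary $\chi$, its own data. Lemma 7b) and (11) give $\zeta_o^2E_\chi\subset\mathcal M_\chi$. Since $f\in E_\chi$, Lemma 2b) gives $f\in\mathcal M$.

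Suppose $f\notin\mathcal T_2$. Take $\varphi$ and $\chi$ from Lemma 2a), with $K=\mathcal T_2\cap\mathcal M$ and $F_0=f$. Extend $\varphi$ to $\mathcal M_\chi$ by $\varphi(F/b)=\varphi(F)/\chi(b)$, and define $\psi(F)=\varphi(\zeta_o^2F)$ on $E_\chi$.

By Lemma 7c), $u\in E_\chi$. Also $\psi(u)=\chi(\zeta_o)^2>0$, so $\psi(w)>0$ by the definition of $E$. Lemma 6 now gives
$$0<\psi(f)=\chi(\zeta_o)^2\varphi(f)\le0,$$
a contradiction. ⊠

We return to real coefficients and to the program (1).

**Theorem:** There is a computable integer $k=k(m+n)$ with the following property. For every program (1) in which $\deg f\le3$ and all $g_i$ are positive at some point, and for every real $v$, the system (2,k) has a solution if and only if $v\le V$.

**Proof:** We first show that for each number $p$ of variables there is a $k$ such that every real cubic form $\Phi$ that is positive on the standard simplex satisfies

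$$(12)\qquad \sigma\Phi=\sum_{|\alpha|=k-1}y^\alpha q_\alpha .$$

Here $\sigma\ne0$ is a form of degree $k$ with nonnegative coefficients, and each $q_\alpha$ is a sum of squares of quadratic forms.

For fixed $k$, solvability of (12) is a first order property of $\Phi$. It passes from $k$ to $k+1$ on multiplying by $y_1$. If every $k$ failed for some $\Phi$, an ultrapower of $\mathbb R$ would contain one $\Phi$, positive on the simplex, that fails for all $k$. The same would hold in a Hahn field containing the ultrapower.

There $\Phi$ has a positive minimum on the simplex, so (6) holds and Lemma 8 applies. Clearing denominators and taking a nonzero homogeneous component gives (12) for some $k$. This contradiction shows that a uniform $k$ exists. Tarski's procedure, applied for $k=1,2,\dots$, finds it.

Now let $v\le V$, and take the $k$ belonging to $p=m+n+1$. Let all $g_i$ be positive at $\bar x$. For a large integer $r$, adjoin to the $g_i$ the functions $1$ and $1+x_j/r$ for $j=1,\dots,n$. Homogenizing these $p$ functions gives an injective linear map $G:\mathbb R^{n+1}\to\mathbb R^p$. Let $\Pi$ be a left inverse of $G$, and let $\hat f$ be the homogenization of $f-v$ to degree three.

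The form $\hat f$ is nonnegative where $G\ge0$. This is clear where the homogenizing variable is positive, and it follows elsewhere by adding small multiples of $(1,\bar x)$. By compactness, for $M$ large,
$$\Phi(y)=\hat f(\Pi y)+\frac1r\Big(\sum y_i\Big)^3+M\Big(\sum y_i\Big)|y-G\Pi y|^2$$
is positive on the simplex. Apply (12), scale the coefficients of $\sigma$ to sum to one, and substitute $y=G(1,x)$. The term containing $M$ vanishes.

Let $r$ tend to infinity. On a small ball about $\bar x$, the left side stays bounded and all $p$ affine functions stay bounded away from zero. So the substituted $q_\alpha$, which are nonnegative polynomials of degree at most four, stay bounded. Pass to a subsequence on which they and the coefficients of $\sigma$ converge. The sums of squares of degree at most four form a closed cone, and the adjoined functions tend to $1$. The limit solves (2,k). The converse was noted at the outset. ⊠

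Degree three cannot be raised to four. The form $f=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2+x_4^4-4x_1x_2x_3x_4$ is nonnegative but is not a sum of squares [6]. Take any polyhedron with all $g_i(0)>0$, so that $V=0$. In (2,k) with $v=0$, the lowest homogeneous part of the left side is a positive multiple of $f$, while that of the right side is a sum of squares. By this classical obstruction no $k$ works, even if the $q_\alpha$ are allowed arbitrary degree.

Nor can $k$ be independent of $m$. Take $f=1-|x|^2$ and $v=0$ on a regular $m$-gon inscribed in the unit circle, and suppose $2k\le m-3$. Every $g^\alpha q_\alpha$ vanishes at all vertices, so each quadratic squared in $q_\alpha$ vanishes at five of them and is a multiple of $f$. Then $f$ divides the multiplier, which must vanish at all $m$ vertices. But each of its nonnegative summands vanishes at no more than $2k$ of them.

Finally, with $k$ as in the Theorem, $V$ is finite if and only if the semidefinite system

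$$(13)\qquad\begin{cases}\sum\limits_{|\alpha|\le k}(\sigma_\alpha f+\tau_\alpha)\,g^\alpha=\sum\limits_{|\alpha|<k}g^\alpha q_\alpha\\[2mm] \begin{pmatrix}\sigma_\alpha&\tau_\alpha\\ \tau_\alpha&\omega_\alpha\end{pmatrix}\succeq0,\qquad\sum\sigma_\alpha=1,\qquad q_\alpha\text{ as in }(2,k)\end{cases}$$

has a solution. If $V$ is finite, solve (2,k) with $v=V$ and put $\tau_\alpha=-V\sigma_\alpha$ and $\omega_\alpha=V^2\sigma_\alpha$. Conversely, (13) forces $\tau_\alpha=0$ whenever $\sigma_\alpha=0$. Hence $\tau_\alpha\le C\sigma_\alpha$ for some $C$ and all $\alpha$, and $V\ge-C$. Thus $V=-\infty$ when (13) has no solution, and otherwise $V$ is the largest $v$ for which (2,k) has one.
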